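# Leave-One-Out Selection of the Bernstein Sieve Order under an Inverse-Wishart Prior: Consistency and Exact Error Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Ghosh choose the order of a Bernstein polynomial mixed model by a leave-one-subject-out criterion, BPDC, and find in simulations that it errs less often than the log pseudo marginal likelihood (LPML). We determine how often each criterion errs as the number $n$ of subjects grows. We assume a fixed finite set of orders, a bounded number of visits, and an identifiable, correctly specified Gaussian model whose random effects covariance is nonsingular at the true order $m_0$. The criteria are evaluated exactly, with the random effects integrated out. With a fixed inverse-Wishart prior on the covariance and standard priors on the other parameters, we prove that: (i) both criteria are strongly consistent, in contrast with the usual behavior of leave-one-out methods; (ii) their error probabilities are asymptotic to constant multiples of $n^{-1/6}\exp(-\gamma n^{1/3})$, with the same explicit $\gamma$; (iii) the ratio of the BPDC error probability to the LPML error probability has a limit no larger than $e^{-(2m_0+3)/6}$, and this bound is attained; and (iv) mean components below a threshold of order $n^{-1/3}$ go undetected. With a Wishart prior of bounded density, both criteria are inconsistent.

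**Key Words:** Bernstein polynomial sieve, cross-validation, inverse-Wishart prior, mixed effects model, moderate deviations, non-local prior.

## 1 Introduction

A common way to analyze repeated measurements is to expand each subject's curve in a basis and to treat the coefficients as Gaussian random effects. Wang and Ghosh (Technical Report 2651; henceforth WG) use the Bernstein basis for this purpose. To choose the number of basis functions they introduce the Bayesian predictive divergence criterion (BPDC), which averages the deviance of each subject over the posterior given the other subjects. In their simulations BPDC recovers the true order more often than LPML (Geisser and Eddy 1979) or DIC (Spiegelhalter et al. 2002). This raises a question that they do not address. Does BPDC find the true order in large samples, and by how much does it improve on LPML?

Existing theory suggests that neither criterion should be consistent. In regular models, leave-one-out cross-validation behaves like AIC (Stone 1977; Gelfand and Dey 1994), and it overfits with probability bounded away from zero (Shao 1993). Gronau and Wagenmakers (2019) and Vehtari et al. (2019) discuss this inconsistency for the Bayesian version. Watanabe (2010) develops the asymptotics of Bayesian cross-validation for singular models. Bochkina and Green (2014) obtain posterior limits at boundary points, including a vanishing variance component, for priors that behave like a power near the boundary. For mixed models, Ariyo et al. (2022) study by simulation how the covariance prior affects selection.

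The inverse-Wishart prior, which WG use in their data analysis, vanishes faster than any power at singular matrices. Its scalar version is known to be influential near zero (Gelman 2006). It is therefore a non-local prior in the sense of Johnson and Rossell (2010), who showed that such priors make Bayes factors discard overfitted models faster. For inverse moment priors, Rossell and Telesca (2017) show that the posterior mode of a spurious coefficient has order $n^{-1/4}$, and they obtain Bayes factor rates exponential in $\sqrt n$. Jewson and Rossell (2022) apply the same mechanism to generalized Bayes factors with a boundary parameter. These are the closest results we know. They concern integrated likelihoods, in which the prior enters as a direct penalty. They do not give the behavior of leave-one-out criteria or their error probabilities.

We show that the prior changes the leave-one-out verdict as well. Informally, a superfluous variance $\tau$ costs about $1/\tau$ in log prior and $n\tau^2$ in log likelihood. The posterior settles at $\tau\asymp n^{-1/3}$, so the overfitted model loses about $n^{1/3}$ in deviance, which exceeds its chance gains. Our main result identifies the rare samples on which the overfitted model still wins, and computes their probability up to a factor $1+o(1)$. This precision is needed to compare BPDC with LPML, because the two have the same exponential rate.

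Section 2 describes the model and the criteria, and Section 3 states the results. Section 4 specializes them to balanced designs such as those simulated by WG. Section 5 discusses limitations. All proofs are in the appendices.

## 2 The Bernstein Sieve and Its Selection Criteria

### 2.1 A Nested Class of Mixed Effects Models

Subject $i=1,\dots,n$ has visit times $T_i=(t_{i1},\dots,t_{iJ_i})$ in $[0,1]$ and response vector $y_i$. Let $B_m(T_i)$ be the $J_i\times m$ matrix with entries $b_{l,m}(t_{ij})$, where
$$b_{l,m}(t)=\binom{m-1}{l-1}t^{l-1}(1-t)^{m-l}.$$
After integrating out the random effects, the model of order $m$ is $y_i\mid T_i\sim N(\mu_\theta(T_i),\Sigma_\theta(T_i))$, with
$$\mu_\theta=B_m\beta,\qquad \Sigma_\theta=B_mDB_m^T+\sigma^2I,\qquad \theta=(\beta,D,\sigma^2).\tag{1}$$
The candidate orders are $2,\dots,M$, and $M$ is fixed.

Let $V_m$ be the vector space of all triples $(\beta,D,\sigma^2)$ with $D$ symmetric and $\sigma^2$ real. Let $\Theta_m$ be the subset where $D\succeq0$ and $\sigma^2>0$. For $m<m'$ there is a degree elevation matrix $H$ with $B_m=B_{m'}H$. Identifying $(\beta,D,\sigma^2)$ with $(H\beta,HDH^T,\sigma^2)$ gives $V_2\subset\dots\subset V_M$. We use the following assumptions.

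**(A1)** The pairs $(T_i,y_i)$ are i.i.d. and $J_i$ is bounded. If $u\in V_M$ satisfies $\mu_u(T_1)=0$ and $\Sigma_u(T_1)=0$ almost surely, then $u=0$.

**(A2)** The data follow (1) with $\theta_0=(\beta_0,D_0,\sigma_0^2)\in\Theta_{m_0}$, where $2\le m_0<M$ and $D_0$ is positive definite.

**(A3)** The priors are proper and do not depend on $n$. Under each order, $\beta$, $D$ and $\sigma^2$ are independent and $\sigma^2$ is inverse gamma. For $m\ge m_0$, the density of $\beta$ is positive and $C^2$ near the true coefficient vector.

**(A4)** Under order $m$, $D$ has the inverse-Wishart density proportional to
$$\det(D)^{-(\nu_m+m+1)/2}\exp\{-\operatorname{tr}(\Psi_mD^{-1})/2\},\qquad \Psi_m\succ0,\quad \nu_m>m-1.$$

The identifiability condition in (A1) holds if subjects have more than $M$ distinct visit times with positive probability. It also holds for sparse designs in which two visit times have a joint density.

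### 2.2 Predictive Criteria

Write $\ell_i(\theta)=\log f(y_i\mid T_i,\theta)$, and let $y_{-i}$ denote the data without subject $i$. With posterior expectations taken under order $m$, define
$$
\begin{aligned}
\mathcal C_0(m)&=-2\sum_i E[\ell_i(\theta)\mid y] &&\text{(posterior mean deviance)},\\
\mathcal C_1(m)&=-2\sum_i \log E[e^{\ell_i(\theta)}\mid y_{-i}] &&\text{(LPML)},\\
\mathcal C_2(m)&=-2\sum_i E[\ell_i(\theta)\mid y_{-i}] &&\text{(BPDC)}.
\end{aligned}
$$
Let $\hat m_k$ minimize $\mathcal C_k$, with ties broken arbitrarily.

### 2.3 The Cost of a Superfluous Variance

We equip $V_M$ with the Fisher inner product at $\theta_0$, whose norm is given by
$$\|u\|^2=E\Big[\mu_u^T\Sigma_{\theta_0}^{-1}\mu_u+\tfrac12\operatorname{tr}\{(\Sigma_{\theta_0}^{-1}\Sigma_u)^2\}\Big].$$
Gradients, Hessians and projections in $V_M$ refer to this inner product.

Fix $m>m_0$ and put $q=m-m_0$. In the basis of order $m$, the true random effects covariance has a null space of dimension $q$. Let the columns of $Q$ be an orthonormal basis of that space. For $u\in V_m$ with matrix component $D_u$, set
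$$U(u)=Q^TD_uQ,\qquad h_m(u)=\tfrac12\operatorname{tr}\{Q^T\Psi_mQ\,U(u)^{-1}\},$$
with $h_m(u)=\infty$ unless $U(u)\succ0$. Define
$$\kappa_m=\min\{h_m(u):u\in V_m,\ \|u\|=1\}.\tag{2}$$
Lemma 1 in Appendix A shows that $\kappa_m>0$ and that the minimizer $e_m$ is unique. Finally, put
$$\gamma_m=2^{-7/3}\kappa_m^{2/3},\qquad \Delta_m=\operatorname{tr}\Big[\big\{I+\nabla^2h_m\big((2\kappa_m)^{1/3}e_m\big)\big\}^{-1}\Big]-\dim V_{m_0},\tag{3}$$
where the trace is taken on $V_m$.

## 3 Selection Properties

**Theorem 1.** *Assume (A1)–(A4) and let $k\in\{0,1,2\}$. Almost surely,*
$$\lim_{n\to\infty}\frac{\mathcal C_k(m)-\mathcal C_k(m_0)}{n^{1/3}}=\kappa_m^{2/3}\quad(m>m_0),\qquad \liminf_{n\to\infty}\frac{\mathcal C_k(m)-\mathcal C_k(m_0)}{n}>0\quad(m<m_0).$$
*Hence, almost surely, $\hat m_k=m_0$ for all large $n$. For $m>m_0$, twice the log Bayes factor of $m_0$ against $m$, divided by $n^{1/3}$, converges almost surely to $3\kappa_m^{2/3}$.*

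Thus cross-validation recovers one third of the evidence in the Bayes factor. Even the posterior mean deviance, which has no added penalty, is consistent. The next theorem is our main result.

**Theorem 2.** *Assume (A1)–(A4). For each $m>m_0$ there is $A_m\in(0,\infty)$ such that, for $k=0,1,2$,*
$$P\{\mathcal C_k(m)\le\mathcal C_k(m_0)\}\sim A_m\,e^{-k\Delta_m/3}\,n^{-1/6}\exp(-\gamma_mn^{1/3}).\tag{4}$$
*Let $\gamma=\min_{m>m_0}\gamma_m$ and $\mathcal M=\{m>m_0:\gamma_m=\gamma\}$. Then*
$$P(\hat m_k\ne m_0)\sim\Big(\sum_{m\in\mathcal M}A_me^{-k\Delta_m/3}\Big)n^{-1/6}\exp(-\gamma n^{1/3}).\tag{5}$$
*In particular, the following limit exists and satisfies*
$$0<\lim_{n\to\infty}\frac{P(\text{BPDC selects a wrong order})}{P(\text{LPML selects a wrong order})}\le e^{-(2m_0+3)/6}.\tag{6}$$
*The upper bound is attained if and only if $\mathcal M=\{m_0+1\}$.*

**Remark:** (1) When $\mathcal M=\{m_0+1\}$, the limit in (6) depends only on $m_0$. The design, the true parameter and the hyperparameters all cancel. (2) For $m>m_0$, the first limit in Theorem 1 and formula (4) also hold, with $k=1$, for the marginal DIC based on the posterior mean of $(\beta,D,\sigma^2)$. We make no claim about DIC for $m<m_0$.

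Consistent selection generally comes at a cost in risk (Yang 2005). Here the cost is a loss of resolution, which can be located exactly.

**Theorem 3.** *Assume (A1)–(A4), except that the sample of size $n$ is generated from $\theta_0+n^{-1/3}x$, where $x=(\beta_x,0,0)\in V_M$. Let $x_m$ be the projection of $x$ on $V_m$. For $m>m_0$ and $k=0,1,2$,*
$$n^{-1/3}\{\mathcal C_k(m)-\mathcal C_k(m_0)\}\to\kappa_m^{2/3}-\|x_m-x_{m_0}\|^2$$
*in probability. If $\|x\|^3<\min_{m>m_0}\kappa_m$, then $P(\hat m_k=m_0)\to1$.*

A mean component lying of order $n^{1/6}$ standard errors from zero can therefore be discarded. Our last theorem confirms that consistency is due to the prior.

**Theorem 4.** *Assume (A1)–(A3), and let $D$ have a nonsingular Wishart prior with at least $m+1$ degrees of freedom under order $m$. Then $\liminf_nP(\hat m_k\ne m_0)>0$ for $k=0,1,2$.*

## 4 Balanced Designs

Suppose that all subjects are observed at the same $J>M$ distinct times. Let $\Pi$ be the Euclidean projection of $\mathbb R^J$ onto the orthogonal complement of the columns of $B_{m_0}$. Put $r=J-m_0$ and $\tau_m=\operatorname{tr}(\Pi B_m\Psi_mB_m^T)$.

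**Proposition 1.** *In this design, under (A1)–(A4),*
$$\kappa_{m_0+1}=\frac{\tau_{m_0+1}}{\sigma_0^2}\sqrt{\frac{r-1}{8r}}.$$
*If also $\Psi_m=\psi I_m$ for a common $\psi>0$ and $M\le m_0^2+m_0+1$, then $\mathcal M=\{m_0+1\}$. In that case equality holds in (6), and*
$$\gamma=2^{-10/3}\left\{\frac{(r-1)\,\tau_{m_0+1}^2}{r\,\sigma_0^4}\right\}^{1/3}.$$

The two homoscedastic designs of WG satisfy the conditions on $J$ and $M$. Table 1 compares the limit for $\Psi_m=\psi I_m$ with the frequencies in their Table 1.

*Table 1: Error frequencies reported by WG and the limiting ratio.*

| Design | $m_0$ | $J$ | $M$ | BPDC | LPML | Marginal DIC | BPDC/LPML | Limit (6) |
|---|---|---|---|---|---|---|---|---|
| Case 1 | 4 | 30 | 13 | 4.0% | 17.5% | 16.5% | 0.23 | 0.16 |
| Case 2 | 3 | 10 | 6 | 23.5% | 41.5% | 40.5% | 0.57 | 0.22 |

The advantage of BPDC and the near equality of LPML and marginal DIC agree with Theorem 2 and the remark after it. The comparison is only qualitative. WG use $n=50$, approximate the criteria by Monte Carlo, and do not report the prior for these simulations.

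## 5 Discussion

In the Bernstein mixed model, consistency of BPDC comes from the inverse-Wishart prior, and LPML shares it. The choice between the two criteria affects only the constant in the error probability, where BPDC gains a factor of at least $e^{(2m_0+3)/6}$. The proofs of Theorems 1–4 use only that the bases are bounded and nested, with one function added at each step. They therefore apply to other such families of mixed models.

Our results hold for fixed $M$ and a correctly specified model with a common error variance. They do not cover a true curve of infinite order, subject-specific error variances, or the Monte Carlo error of importance sampling. The constant $\gamma$ can also be small, in which case the asymptotic regime requires a large sample. Allowing $M$ to grow with $n$ is a natural next step.

## References

Ariyo, O., Lesaffre, E., Verbeke, G., and Quintero, A. (2022). Model selection for Bayesian linear mixed models with longitudinal data: sensitivity to the choice of priors. *Communications in Statistics – Simulation and Computation*, 51:1591–1615.

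Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, 31:1015–1027.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113:385–402.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics*, 42:1850–1878.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31:325–343.

Geisser, S. and Eddy, W. F. (1979). A predictive approach to model selection. *Journal of the American Statistical Association*, 74:153–160.

Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society B*, 56:501–514.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*, 1:515–534.

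Götze, F., Sambale, H., and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electronic Journal of Probability*, 26.

Gronau, Q. F. and Wagenmakers, E.-J. (2019). Limitations of Bayesian leave-one-out cross-validation for model selection. *Computational Brain & Behavior*, 2:1–11.

Jewson, J. and Rossell, D. (2022). General Bayesian loss function selection and the use of improper models. *Journal of the Royal Statistical Society B*, 84:1640–1665.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society B*, 72:143–170.

Rossell, D. and Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. *Journal of the American Statistical Association*, 112:254–265.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88:486–494.

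Spiegelhalter, D. J., Best, N. G., Carlin, B. P., and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B*, 64:583–639.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society B*, 39:44–47.

Vehtari, A., Simpson, D. P., Yao, Y., and Gelman, A. (2019). Limitations of "Limitations of Bayesian leave-one-out cross-validation for model selection". *Computational Brain & Behavior*, 2:22–27.

Wang, L. and Ghosh, S. K. Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11:3571–3594.

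Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92:937–950.

# Appendices

Throughout, $N=n^{1/3}$ and $\varepsilon=1/N$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

## A Preliminary Lemmas

### A.1 A Variational Problem

Set $h_{m_0}=0$. For $m>m_0$, the function $h_m$ is convex and homogeneous of degree $-1$. It is smooth on the open cone $\{U\succ0\}$ and tends to infinity at the boundary of that cone. Hence, for $m\ge m_0$ and $z\in V_M$, the function
$$F_z(u)=\tfrac12\|u\|^2+h_m(u)-\langle z,u\rangle,\qquad u\in V_m,$$
has a unique minimizer $\hat u=\hat u_m(z)$. It solves $\hat u+\nabla h_m(\hat u)=z_m$, where $z_m$ is the projection of $z$ on $V_m$, and it is smooth in $z$. Define
$$g_m(z)=2\langle z,\hat u\rangle-\|\hat u\|^2,\qquad \Omega_m(z)=\{I+\nabla^2h_m(\hat u)\}^{-1}.$$

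Let $Y_m$ be the orthogonal complement of $V_{m_0}$ in $V_m$. Since $U$ vanishes on $V_{m_0}$, the minimization separates over $V_{m_0}$ and $Y_m$. Thus
$$g_m(z)-g_{m_0}(z)=g_m(\zeta),\qquad \zeta=\text{the projection of }z\text{ on }Y_m.\tag{7}$$

**Lemma 1.** *Let $m>m_0$. The minimum (2) is positive and is attained at a unique vector $e_m$, which lies in $Y_m$. Put $\rho=(2\kappa_m)^{1/3}$ and $z_m^*=\rho e_m/2$.*

*(i) We have $\hat u_m(0)=\kappa_m^{1/3}e_m$, $\hat u_m(z_m^*)=\rho e_m$, $g_m(z_m^*)=0$ and $\|z_m^*\|^2/2=\gamma_m$.*

*(ii) For each $R$ there is $\delta>0$ such that*
$$\tfrac12\|z\|^2-\tfrac13g_m(z)\ge\gamma_m+\delta\|z-z_m^*\|^2\qquad(z\in V_m,\ \|z\|\le R).\tag{8}$$
*In particular, $\nabla g_m(z_m^*)=3z_m^*$.*

*(iii) We have $\Delta_m\ge q(m_0+1)+\frac12$, with equality when $q=1$.*

*Proof.* We drop the subscript $m$. Lower semicontinuity gives a minimizer $e$, and $\kappa=h(e)>0$. The Lagrange condition and Euler's identity give $\nabla h(e)=-\kappa e$. Thus $e$ is orthogonal to $\ker U$, which contains $V_{m_0}$. For any unit vector $e'$, convexity gives
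$$h(e')\ge\kappa-\kappa\langle e,e'-e\rangle=\kappa\big(1+\tfrac12\|e'-e\|^2\big).\tag{9}$$
This proves uniqueness. Part (i) follows from $\nabla h(te)=-\kappa e/t^2$.

For (ii), write $u=\hat u(z)$ and $w=-\nabla h(u)$, so that $z=u-w$ and $\langle u,w\rangle=h(u)$. Then
$$g(z)=\|u\|^2-2h(u),\qquad \|z\|^2=g(z)+\|w\|^2,\qquad \|w\|\ge h(u)/\|u\|.$$
Put $e'=u/\|u\|$, $\rho'=\{2h(e')\}^{1/3}$ and $t=\|u\|/\rho'$. The last display yields
$$\tfrac12\|z\|^2-\tfrac13g(z)\ge\rho'^2\phi(t),\qquad \phi(t)=\frac{t^2}{6}-\frac1{6t}+\frac1{8t^4}.$$
Since $\phi'(t)=(t^3-1)(2t^3+3)/(6t^5)$, the unique minimum of $\phi$ is $\phi(1)=1/8$, and $\phi''(1)>0$.

Together with (9), this shows that $\rho'^2\phi(t)\ge\rho^2/8=\gamma_m$, with equality only at $z=z^*$. Near $z^*$, the excess is at least $c\{(t-1)^2+\|e'-e\|^2\}$. This is at least $c\|z-z^*\|^2$, because $z$ is a smooth function of $(t,e')$. Compactness extends the bound to $\|z\|\le R$. The left side of (8) is minimized at $z^*$, which gives the gradient formula.

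For (iii), homogeneity gives $\nabla^2h(\rho e)\rho e=-2\nabla h(\rho e)=\rho e$. The positive definite operator $\Omega(z^*)$ therefore has eigenvalue $1/2$ on $e$. It has eigenvalue $1$ on $\ker U$, whose dimension is
$$\dim V_m-q(q+1)/2=\dim V_{m_0}+q(m_0+1).$$
When $q=1$, these two eigenspaces span $V_m$. □

### A.2 An Event of Very High Probability

Choose $\eta_0>0$ so that $\Sigma_\theta(T)\succeq\sigma_0^2I/2$ whenever $\|\theta-\theta_0\|\le\eta_0$. On this ball of $V_M$, the function $\ell_i$ and its derivatives up to order four are bounded by $CW_i$, where $W_i=1+|y_i|^2$. Define
$$s_i=\nabla\ell_i(\theta_0),\qquad z=\varepsilon^2\sum_is_i,\qquad Z=\varepsilon^2\sum_i\{\nabla^2\ell_i(\theta_0)+I\}.$$
Both $z$ and $Z$ are centered, and $s_i$ has identity covariance. Let $L(\theta)=\sum_i\{\ell_i(\theta)-\ell_i(\theta_0)\}$, and let $L_{-i}$ be the same sum without subject $i$.

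**Lemma 2.** *Assume (A1) and (A2). For every $K>0$ there is $R$ with the following property. For each $\eta\in(0,\eta_0]$ there are $c>0$ and events $\mathcal E_n$, with $P(\mathcal E_n^c)\le e^{-KN}$ for large $n$, on which:*

*(a) $\|z\|\le R$ and $\|Z\|\le R$;*

*(b) $\max_iW_i\le n^{2/5}$, and the sample means of $W_i^2$, $s_is_i^T$ and $\nabla^3\ell_i(\theta_0)$ are within $n^{-1/10}$ of their expectations;*

*(c) for all $\theta\in\Theta_M$ with $\|\theta-\theta_0\|\ge\eta$, both $L(\theta)$ and every $L_{-i}(\theta)$ are at most*
$$-cn+\frac1{n\sigma^2}-2\log(1+\|\theta\|).$$

*Proof.* The variable $W_i$ has a finite exponential moment. Bernstein's inequality bounds the failure probability of (a) by $Ce^{-cR^2N}$. The maximum in (b) is too large with probability at most $Cne^{-cn^{2/5}}$.

For the sample means we use the following inequality (Götze et al. 2021). If $X_i$ are centered and i.i.d. with $Ee^{c|X_1|^{1/2}}<\infty$, then
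$$P\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le2\exp\{-c'\min(t^2/n,\,t^{1/2})\}.$$
Taking $t$ of order $n^{9/10}$ gives a failure probability at most $Ce^{-cn^{9/20}}$.

We prove (c) for $L$. The same argument and a union bound cover all the $L_{-i}$. Put $\lambda=\max(0,\log\sigma^{-2})$. Since $\Sigma_\theta\succeq\sigma^2I$, part (b) gives $L\le Cn(1+\lambda)$. The quantity $Cn(1+\lambda)-1/(n\sigma^2)$ is always at most $C'n\log n$. For large $n$, it is at most $-n^2/2$ when $\sigma^2<n^{-3}$. We distinguish three regions.

*Region 1: $\|\theta\|\le e^{\sqrt n}$ and $\sigma^2<n^{-3}$.* The last bound proves (c).

*Region 2: $\|\theta\|>e^{\sqrt n}$.* The quadratic form $|\mu_\theta(T_i)|^2+\|\Sigma_\theta(T_i)\|_F^2$ is at most $C\|\theta\|^2$, and its expectation is positive definite by (A1). Apply Hoeffding's inequality to its coefficients. Outside an event of probability $Ce^{-cn}$, for every $\theta$ there are at least $cn$ subjects for which the form exceeds $c\|\theta\|^2$.

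For such a subject, let $s$ be the largest eigenvalue of $\Sigma_\theta(T_i)$ and let $a=|y_i-\mu_\theta(T_i)|$. Either $s\ge c\|\theta\|$ or $a\ge c\|\theta\|$. In both cases $\log s+a^2/s\ge\log\|\theta\|-C$. Therefore
$$L\le Cn(1+\lambda)-cn\log\|\theta\|,$$
which proves (c) because $\log\|\theta\|>\sqrt n$.

*Region 3: $\|\theta\|\le e^{\sqrt n}$ and $\sigma^2\ge n^{-3}$.* The Hellinger affinities $Ee^{\{\ell_1(\theta)-\ell_1(\theta_0)\}/2}$ are bounded by some $\varrho<1$ over $\|\theta-\theta_0\|\ge\eta$. Otherwise the conditional Gaussian laws along some sequence $\theta_j$ would converge to the true one for almost every $T_1$. A limit point of $(\theta_j-\theta_0)/\|\theta_j-\theta_0\|$ would then contradict (A1).

Markov's inequality now gives $P\{L(\theta)>-2cn\}\le e^{cn}\varrho^{n}\le e^{-cn}$ for small $c$. Under (b), $L$ has Lipschitz constant at most $e^{C\sqrt n}$ on this convex region. A union bound over a net of $e^{C\sqrt n}$ points in the part where $\|\theta-\theta_0\|\ge\eta$ completes the proof. □

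### A.3 Expansion of the Criteria

**Lemma 3.** *Assume (A1)–(A4), fix $K$, and take $\eta$ sufficiently small. For $m\ge m_0$ there is a continuous function $\omega_m$, independent of $n$ and $k$, such that uniformly on $\mathcal E_n$,*
$$\mathcal C_k(m)+2\sum_i\ell_i(\theta_0)=-Ng_m(z)+\omega_m(z,Z)+k\operatorname{tr}\Omega_m(z)+o(1).\tag{10}$$
*The marginal DIC satisfies (10) with $k=1$. If $\pi_m$ denotes the prior, then*
$$\log\int e^L\,d\pi_m=-NF_z(\hat u)+O(\log n).\tag{11}$$
*For $m<m_0$, the left side of (10) is at least $cn$ on $\mathcal E_n$ for large $n$.*

*Proof.* In Steps 1–4 we take $m\ge m_0$, write $\theta=\theta_0+\varepsilon u$, and drop the subscript $m$.

*Step 1: the prior and the likelihood.* Partition matrices according to the range and the null space of the true random effects covariance. Then $D_{22}=\varepsilon U(u)$. Put
$$S=\varepsilon U-D_{21}D_{11}^{-1}D_{12},\qquad G=\begin{pmatrix}-D_{11}^{-1}D_{12}\\ I\end{pmatrix}.$$
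Block inversion gives
$$\operatorname{tr}(\Psi D^{-1})=\operatorname{tr}(\Psi_{11}D_{11}^{-1})+\operatorname{tr}(G^T\Psi GS^{-1}),\qquad\det D=\det D_{11}\det S.$$
Here $D_{12}=\varepsilon(D_u)_{12}$. Thus $S/\varepsilon$ and $G$ are smooth in $(u,\varepsilon)$ up to $\varepsilon=0$. On compact subsets of $\{h<\infty\}$, it follows that
$$\pi(\theta)=\varepsilon^{-q(\nu+m+1)/2}\exp\{-Nh(u)+p_n(u)\},\tag{12}$$
where the nonrandom functions $p_n$ converge in $C^2$.

Now suppose that $\|\theta-\theta_0\|\le\eta$ and $D\succ0$. Then $0\prec S\preceq\varepsilon U$ and $G^T\Psi G\succeq(1-C\eta)\Psi_{22}$. The determinant factor in the prior is at most $C_\eta\exp\{\eta\operatorname{tr}(\Psi D^{-1})/2\}$. Hence
$$\pi(\theta)\le C_\eta\exp\{-(1-C\eta)Nh(u)\}.\tag{13}$$
For $m=m_0$, both (12) and (13) hold with $q=0$ and $h=0$.

Taylor's theorem and Lemma 2 give
$$L(\theta)=N\{\langle z,u\rangle-\tfrac12\|u\|^2\}+r_n(u),\tag{14}$$
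where, in $C^2$ on bounded sets,
$$r_n(u)=\tfrac12Z[u,u]+\tfrac16E\nabla^3\ell_1(\theta_0)[u,u,u]+o(1).$$
On the whole ball $\|\theta-\theta_0\|\le\eta$, they give, for large $n$,
$$L(\theta)\le N\{\langle z,u\rangle-\tfrac12(1-C\eta)\|u\|^2\}.\tag{15}$$
The constant multiplying $\eta$ in (13) and (15) does not depend on $\eta$.

*Step 2: localization.* Choose $\delta_0>0$ so that the balls $\|u-\hat u(z)\|\le\delta_0$, for $\|z\|\le R$, lie in one compact subset of $\{h<\infty\}$. Strong convexity gives $F_z(u)\ge F_z(\hat u)+\|u-\hat u\|^2/2$. For small enough $\eta$, (13) and (15) therefore imply
$$e^{L(\theta)}\pi(\theta)\le C_\eta\exp\{-NF_z(\hat u)-N\|u-\hat u\|^2/4\}$$
whenever $\|u-\hat u\|\ge\delta_0$ and $\|\theta-\theta_0\|\le\eta$. By (12) and (14), the integral of $e^L\pi$ over $\|u-\hat u\|\le\delta_0$ is $\exp\{-NF_z(\hat u)+O(\log n)\}$. On the $\eta$-ball, deleting one subject changes $L$ by at most $C\varepsilon W_i\|u\|\le Cn^{1/15}\|u\|$.

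Outside the $\eta$-ball we use Lemma 2(c) and the bound
$$1+\|\theta\|+|\ell_i(\theta)|\le CW_i(1+\|\theta\|)^2(1+\sigma^{-2}).$$
The function $(1+\sigma^{-2})e^{1/(n\sigma^2)}$ has a bounded prior integral for large $n$.

Consequently, under the full posterior and under each deleted posterior, the integral of $1+\|\theta\|+|\ell_i|$ over $\|u-\hat u\|>\delta_0$ is $O(e^{-cN})$. This proves (11). It also shows that restricting the prior to $\|u-\hat u\|\le\delta_0$ changes each criterion by $o(1)$. We make this restriction and write $\bar E$ for the resulting posterior expectation.

*Step 3: posterior moments.* Put $v=N^{1/2}(u-\hat u)$. Up to an additive constant, its log density is
$$-\tfrac12\langle v,\Omega^{-1}v\rangle+N^{-1/2}P_n(v)+O\{(1+\|v\|^4)/N\},$$
where
$$P_n(v)=\langle\nabla(p_n+r_n)(\hat u),v\rangle-\tfrac16\nabla^3h(\hat u)[v,v,v].$$
By strong convexity, both this log density and its leading term are at most $C-\|v\|^2/2$. The unnormalized density is therefore
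$$e^{-\langle v,\Omega^{-1}v\rangle/2}\{1+N^{-1/2}P_n(v)\}+O\{N^{-1}(1+\|v\|^8)e^{-\|v\|^2/2}\}.$$
Let $\tilde v$ be a centered Gaussian vector with covariance $\Omega$. Integration gives
$$\operatorname{Cov}(v)=\Omega+o(1),\qquad N^{1/2}\bar Ev=E\{\tilde vP_n(\tilde v)\}+o(1).$$
Substituting in (14), we obtain
$$\bar EL=\tfrac12Ng(z)+\langle z-\hat u,N^{1/2}\bar Ev\rangle-\tfrac12\operatorname{tr}\Omega+r_n(\hat u)+o(1).$$
Up to $o(1)$, the terms after the first form a continuous function of $(z,Z)$. This proves (10) for $k=0$. Equation (14) also gives $2\{L(\bar E\theta)-\bar EL\}=\operatorname{tr}\Omega+o(1)$, which proves the assertion about DIC.

*Step 4: deletion.* We use the cumulant device of Watanabe (2010). With $\chi_i(t)=\log\bar Ee^{-t\ell_i}$,
$$\mathcal C_0=2\sum_i\chi_i'(0),\qquad\mathcal C_1=2\sum_i\chi_i(1),\qquad\mathcal C_2=2\sum_i\chi_i'(1).$$
On the restricted set,
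$$\ell_i(\theta)-\ell_i(\theta_0+\varepsilon\hat u)=n^{-1/2}\{\langle s_i,v\rangle+O(\varepsilon W_i\|v\|)\}.$$
The density of $v$ has Gaussian tails, and $n^{-1/2}W_i\le n^{-1/10}$. Hence $|\chi_i'''|\le Cn^{-3/2}W_i^3$ on $[0,1]$, and these bounds sum to $O(n^{-1/10})$. Lemma 2(b) also gives
$$\sum_i\chi_i''(0)=\frac1n\sum_i\operatorname{Var}\langle s_i,v\rangle+o(1)=\operatorname{tr}\Omega+o(1).$$
Taylor's theorem now yields $\mathcal C_k=\mathcal C_0+k\operatorname{tr}\Omega+o(1)$.

*Step 5: underfitting.* For $m<m_0$ we have $\theta_0\notin V_m$, since $D_0$ has rank $m_0$. Take $\eta$ smaller than the distance from $\theta_0$ to $V_m$, and let $\bar E$ refer to the unrestricted posterior. Convexity of $\chi_i$ gives $\mathcal C_2\ge\mathcal C_1\ge\mathcal C_0$. Lemma 2(c) gives $\bar EL\le-cn+\bar E\sigma^{-2}/n$.

Let $b$ be the scale of the inverse gamma prior. By Jensen's inequality,
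$$\frac b2\bar E\sigma^{-2}\le\log\int e^{L+b/(2\sigma^2)}d\pi-\log\int e^Ld\pi\le Cn.$$
The first integral is bounded by Lemma 2(c). For the second, we used $|L|\le Cn$ on a fixed compact set of positive prior mass. Thus $\bar EL\le-cn+C$, as required. □

## B Proof of Theorem 1

*Proof.* By the Borel–Cantelli lemma, $\mathcal E_n$ holds for all large $n$ almost surely. The law of the iterated logarithm gives $z\to0$ almost surely. For $m>m_0$, Lemma 1(i) gives
$$g_m(0)=-\kappa_m^{2/3},\qquad F_0(\hat u_m(0))=\tfrac32\kappa_m^{2/3}.$$
Both quantities vanish for $m=m_0$. Every assertion now follows from Lemma 3. □

## C Proof of Theorem 2

*Proof.* Take $K>\max_m\gamma_m$, so that $\mathcal E_n^c$ is negligible. Fix $m>m_0$, write $z^*=z_m^*$, and let $\zeta$ be the projection of $z$ on $Y_m$. We may assume $R>\|z^*\|$. By (7) and (10), uniformly on $\mathcal E_n$,
$$\mathcal C_k(m_0)-\mathcal C_k(m)=Ng_m(\zeta)+w_k(z,Z)+o(1),\tag{16}$$
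where
$$w_k=\omega_{m_0}-\omega_m-k(\operatorname{tr}\Omega_m-\dim V_{m_0}).$$
The function $w_k$ is continuous, so it is bounded on $\mathcal E_n$. Let $\mathcal A$ be the part of $\mathcal E_n$ on which (16) is nonnegative. We estimate $P(\mathcal A)$ by Cramér's exponential tilting, as in Bahadur and Ranga Rao (1960).

*Step 1: a half-space bound.* Put $\Lambda(t)=\log Ee^{\langle t,s_1\rangle}$. For $x\in Y_m$ with $\|x\|\le R$, define
$$\frac{dP_x}{dP}=\exp\{N\langle x,z\rangle-n\Lambda(\varepsilon x)\},\qquad X_x=N\langle x,z-x\rangle.$$
Expanding $\Lambda$ gives, uniformly in $x$,
$$\frac{dP}{dP_x}=\exp\{-\tfrac12N\|x\|^2-X_x+\tfrac16E\langle x,s_1\rangle^3+O(\varepsilon)\}.\tag{17}$$

Under $P_x$ the scores are i.i.d., with mean $\varepsilon x+O(\varepsilon^2)$, covariance $I+O(\varepsilon)$ and bounded third moments. Thus $X_x$ has mean $O(1)$ and variance $N\|x\|^2\{1+o(1)\}$. If $\|x\|$ is bounded away from zero, the Berry–Esseen theorem shows that $X_x$ falls in any unit interval with $P_x$-probability $O(N^{-1/2})$. Summing (17) over such intervals yields
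$$P(X_x\ge a)\le Ce^{-a}N^{-1/2}e^{-N\|x\|^2/2}\qquad(a\in\mathbb R).\tag{18}$$

*Step 2: concentration near $z^*$.* On $\mathcal A$, the vector $\zeta$ belongs to the compact set
$$\mathcal H_n=\{x\in Y_m:\|x\|\le R,\ Ng_m(x)\ge-C\}.$$
By (8), each $x\in\mathcal H_n$ satisfies
$$\tfrac12N\|x\|^2\ge N\gamma_m-C+\delta N\|x-z^*\|^2.\tag{19}$$
In particular, $\mathcal H_n$ is bounded away from zero for large $n$.

Cover $Y_m$ by a grid of closed cubes of side $N^{-1/2}$, with a vertex at $z^*$. For each cube meeting $\mathcal H_n$, let $x$ be a point of smallest norm in the intersection. If $\zeta$ lies in that intersection, then
$$X_x=\tfrac12N(\|\zeta\|^2-\|x\|^2-\|\zeta-x\|^2)\ge-\tfrac12\dim Y_m.$$
By (18) and (19), this has probability at most $CN^{-1/2}\exp(-N\gamma_m-\delta N\|x-z^*\|^2)$. Summing over the cubes gives
$$\lim_{a\to\infty}\limsup_{n\to\infty}N^{1/2}e^{N\gamma_m}P\big(\mathcal A,\ N^{1/2}\|\zeta-z^*\|>a\big)=0.\tag{20}$$

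Put $X=X_{z^*}$, and let $\xi$ be $N^{1/2}$ times the component of $\zeta$ orthogonal to $z^*$. On the part of $\mathcal A$ where $N^{1/2}\|\zeta-z^*\|\le a$, we have $\|\xi\|\le a$, and (19) gives $X\ge-C-a^2/2$. Large positive values of $X$ are controlled by (18). We may therefore restrict $(X,\xi)$ to a large fixed box. The error is an arbitrarily small multiple of $N^{-1/2}e^{-N\gamma_m}$.

*Step 3: the limit on a box.* By Lemma 1, uniformly on the box,
$$Ng_m(\zeta)=3X+\varphi(\xi)+o(1),\qquad\varphi(\xi)=\tfrac12\nabla^2g_m(z^*)[\xi,\xi].$$
Under $P_{z^*}$, the pair $(z,Z)$ has variance $O(1/N)$. Its mean tends to $(z^*,Z^*)$, where $Z^*=E\{\langle z^*,s_1\rangle\nabla^2\ell_1(\theta_0)\}$. By Chebyshev's inequality, it leaves any fixed neighborhood of this point with probability $O(1/N)=o(N^{-1/2})$. Up to an arbitrarily small error, we may thus replace $w_k(z,Z)$ by
$$w^*-k\Delta_m,\qquad w^*=w_0(z^*,Z^*).$$

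For standardized sums of i.i.d. vectors in a fixed dimension, the normal approximation error over convex sets is at most $Cn^{-1/2}$ times the third absolute moment (Bentkus 2003). This error is $o(N^{-1/2})$. Since $\|z^*\|^2=2\gamma_m$, it follows that, for every bounded interval $\mathcal I$ and rectangle $\mathcal B$,
$$N^{1/2}P_{z^*}(X\in\mathcal I,\ \xi\in\mathcal B)\to(4\pi\gamma_m)^{-1/2}\,|\mathcal I|\,P(\tilde\xi\in\mathcal B).$$
Here $\tilde\xi$ is standard normal on the orthogonal complement of $z^*$ in $Y_m$.

The surface $3t+\varphi(\xi)+w^*=k\Delta_m$ is a null set for this limiting measure. Apply (17), and then let the box grow. With $\lambda_3=E\langle z^*,s_1\rangle^3/6$, we obtain
$$
\begin{aligned}
N^{1/2}e^{N\gamma_m}P(\mathcal A)&\to\frac{e^{\lambda_3}}{\sqrt{4\pi\gamma_m}}\,E\int e^{-t}\,\mathbf 1\{3t+\varphi(\tilde\xi)+w^*\ge k\Delta_m\}\,dt\\
&=\frac{e^{\lambda_3+w^*/3}\,Ee^{\varphi(\tilde\xi)/3}}{\sqrt{4\pi\gamma_m}}\;e^{-k\Delta_m/3}.
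\end{aligned}
$$
The expectation is finite, because (8) implies $\varphi(\xi)/3\le(1/2-\delta)\|\xi\|^2$. This proves (4) and identifies $A_m$. The same limit holds with a strict inequality, so ties are immaterial.

*Step 4: all candidates together.* By Lemma 3, no order below $m_0$ is selected on $\mathcal E_n$ for large $n$. By (4), the orders above $m_0$ that lie outside $\mathcal M$ are negligible.

Suppose that $m<m'$ both belong to $\mathcal M$. Every element of $V_m$ has a singular $U$-block under order $m'$, whereas $z_{m'}^*$ has a positive definite one. Hence $z_{m'}^*\notin V_m$. Its projection on $Y_m$ therefore has norm strictly less than $\|z_{m'}^*\|=\|z_m^*\|$. For large $n$, the two localizations in (20) cannot hold together, so the joint error probability is $o(N^{-1/2}e^{-N\gamma})$. Bonferroni's inequalities give (5).

The limit in (6) is thus an average of $e^{-\Delta_m/3}$ over $m\in\mathcal M$, with positive weights. By Lemma 1(iii), $\Delta_{m_0+1}=m_0+3/2$, and $\Delta_m>m_0+3/2$ for $m>m_0+1$. This proves the last assertions. □

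## D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The likelihood ratio of $\theta_0+\varepsilon x$ to $\theta_0$ has second moment at most $e^{Cn\varepsilon^2}=e^{CN}$. Take $K>C$ in Lemma 2. By the Cauchy–Schwarz inequality, $\mathcal E_n$ has probability tending to one under the alternative. Under that alternative, $z$ has mean $x+O(\varepsilon)$ and variance $O(\varepsilon)$, so $z\to x$ in probability.

Mean directions and covariance directions are orthogonal, so $x_m$ has zero matrix component. Hence $\hat u_m(x)=x_m+\hat u_m(0)$. This gives $g_m(x)=\|x_m\|^2-\kappa_m^{2/3}$ for $m>m_0$, and $g_{m_0}(x)=\|x_{m_0}\|^2$. Lemma 3 gives both conclusions. □

*Proof of Theorem 4.* Let $m\in\{m_0,m_0+1\}$. The Wishart density is $\det(D)^\alpha$, for some $\alpha\ge0$, times a positive continuous function. Put $\xi=n^{-1/2}\sum_is_i$ and $v=\sqrt n(\theta-\theta_0)$. We work on $\mathcal E_n$, with $\xi$ in a fixed bounded set.

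As in Step 2 of Lemma 3, the region $\|\theta-\theta_0\|>\eta$ is negligible. Inside the ball, (15) gives $L\le\langle\xi,v\rangle-\|v\|^2/4$ for small $\eta$. For bounded $v$ we have $L=\langle\xi,v\rangle-\|v\|^2/2+o(1)$. Moreover, $n^{q/2}\det D$ is bounded by a polynomial in $\|v\|$ and converges to a positive multiple of $\det U(v)$.

By dominated convergence, the restricted posterior of $v$ and its moments are approximated, uniformly in $\xi$, by the law $G_{m,\xi}$ with density proportional to
$$e^{-\|v-\xi_m\|^2/2}\,\{\det U(v)\}^\alpha\,\mathbf 1\{U(v)\succ0\}.$$
Here $\xi_m$ is the projection of $\xi$ on $V_m$, and the factors involving $U$ are absent for $m=m_0$.

Step 4 of Lemma 3 applies with the expansion $\ell_i(\theta)-\ell_i(\theta_0)=n^{-1/2}\langle s_i,v\rangle+O(W_i\|v\|^2/n)$. It gives
$$\mathcal C_k(m)+2\sum_i\ell_i(\theta_0)=-\|\xi_m\|^2+\int\|v-\xi_m\|^2\,dG_{m,\xi}+k\operatorname{tr}\operatorname{Cov}(G_{m,\xi})+o(1).$$
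The leading expression is continuous in $\xi$.

Let $x$ be a unit mean direction in $Y_{m_0+1}$. Replacing $\xi=0$ by $\xi=tx$ translates $G_{m_0+1,\xi}$ and leaves $G_{m_0,\xi}$ unchanged. At $\xi=tx$, the limiting value of $\mathcal C_k(m_0+1)-\mathcal C_k(m_0)$ is therefore a constant minus $t^2$. It is below $-1$ on some bounded open set of values of $\xi$. The central limit theorem for $\xi$ completes the proof. □

## E Proof of Proposition 1

*Proof.* Put $\Gamma=\Pi B_mQ$, so that $\Pi B_m=\Gamma Q^T$. Consider $u\in V_m$ with $U=U(u)\succ0$ and error variance component $s$. Then $\Pi\Sigma_u\Pi=\Gamma U\Gamma^T+s\Pi$. The matrix $\Sigma_{\theta_0}$ commutes with $\Pi$ and equals $\sigma_0^2I$ on its range. Hence
$$\|u\|^2\ge\frac{\|\Gamma U\Gamma^T+s\Pi\|_F^2}{2\sigma_0^4}.\tag{21}$$

Let $\lambda$ be the largest eigenvalue of $\Gamma U\Gamma^T$. Then $\Gamma^T\Gamma\preceq\lambda U^{-1}$, so $h_m(u)\ge\tau_m/(2\lambda)$, with equality when $q=1$. Since $q<r$, the matrix $\Gamma U\Gamma^T$ also has a zero eigenvalue on the range of $\Pi$. The numerator in (21) is therefore at least $\lambda^2/2$, and
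$$\kappa_m\ge\frac{\tau_m}{4\sigma_0^2}.\tag{22}$$

When $q=1$, the numerator equals $(\lambda+s)^2+(r-1)s^2$, whose minimum over $s$ is $\lambda^2(r-1)/r$. Equality in (21) is attained by $\mu_u=0$ and $\Sigma_u=\Gamma\Gamma^T+s\Pi$. This choice corresponds to an element of $V_m$ with $U=1$, because the range of $\Gamma\Gamma^T-s(I-\Pi)$ lies in the column space of $B_m$. The formula for $\kappa_{m_0+1}$ follows.

Now let $\Psi_m=\psi I_m$, and let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. The spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic 1981) states that
$$\sum_{l=1}^mb_{l,m}(s)b_{l,m}(t)=\sum_{j=0}^{m-1}\lambda_{j,m}p_j(s)p_j(t),\qquad\lambda_{j,m}=\frac{\{(m-1)!\}^2}{(m-1-j)!\,(m+j)!}.$$
Identifying $p_j$ with its vector of values at the visit times, we get
$$\tau_m=\psi\sum_{j=m_0}^{m-1}\lambda_{j,m}|\Pi p_j|^2.$$
The ratio
$$\frac{\lambda_{j,m+1}}{\lambda_{j,m}}=\frac{m^2}{m^2+m-j(j+1)}$$
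equals $(j+1)/2$ at $m=j+1$, and it is at least $1$ for $j+1\le m\le j(j+1)$. Take $j=m_0\ge2$. For $m_0+2\le m\le m_0^2+m_0+1$, it follows that $\tau_m\ge\frac32\tau_{m_0+1}$. By (22),
$$\kappa_m\ge\frac{3\tau_{m_0+1}}{8\sigma_0^2}>\frac{\tau_{m_0+1}}{\sqrt8\,\sigma_0^2}>\kappa_{m_0+1}.$$
Thus $\mathcal M=\{m_0+1\}$, and the expression for $\gamma$ follows from (3). □
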